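\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{claim}[thm]{Claim}
\newtheorem{rem}[thm]{Remark}

\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\textbf{How to Prove the Pe\~na--Sarria Rank Inequalities using a Single Linear Map}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Pe\~na and Sarria attached two characteristic-dependent linear rank inequalities to each $n\times m$ binary matrix whose rank is $m-1$ in the characteristics dividing a given integer $t\geq2$, and $m$ in the remaining ones. We give a short, self-contained proof of their theorem with the same coefficients. Both inequalities follow from the rank--nullity formula for one linear map and from Shannon's basic inequalities. The proof also shows that, in the second inequality, all error terms but one can be divided by $m$.

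\medskip
\noindent\textbf{Keywords:} Linear rank inequality, field characteristic, binary matrix, rank--nullity.

\smallskip
\noindent{\footnotesize\textbf{Subject Classification: 68P30, 15A03}}

\section{Introduction}

The dimensions of the sums of a family of subspaces obey linear constraints. Those valid over every field are the \emph{linear rank inequalities}. Others need the characteristic of the field to lie in a prescribed set, and are called \emph{characteristic-dependent}. They serve to bound the linear capacity of a network when that capacity changes with the field \cite{DFZ1,DFZ2}.

Blasiak, Kleinberg and Lubetzky \cite{BKL} obtained such inequalities from the Fano and non-Fano matroids. Dougherty, C.~Freiling and Zeger \cite{DFZ1} derived others from networks by the inverse function method, which was taken further in \cite{DFZ2,PL}. Secret sharing is another source of them \cite{P}. Pe\~na and Sarria developed the approach of \cite{BKL}, first for one family of matrices \cite{PS1} and then in the general theorem \cite[Theorem 3]{PS2} considered here. Their proof, the only one we know of, shrinks the given subspaces until they satisfy exact relations of complementarity and inclusion, applies a conditional inequality, and estimates the dimensions lost on the way. This takes six kinds of auxiliary subspaces, some defined recursively, and the construction differs for the two inequalities.

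\textbf{Organization and contributions.} Subsection \ref{sec:statement} states the theorem and Subsection \ref{sec:proof} proves it. We do not put the given subspaces into exact position. We build one space $U$ whose dimension is controlled on both sides by the rank of the matrix, and compare it with the space $W$ that appears in the theorem. The two inequalities then come from
\[
\dim W\leq\dim(U+W)\qquad\text{and}\qquad\dim U\leq\dim(U+W).
\]
No complementary subspaces, recursion or conditional inequalities are needed. Two ingredients are borrowed. Writing the identity of a subspace as a sum of linear maps into other subspaces is the opening step of the inverse function method; see \cite{DFZ1} and \cite[Lemma 2.4]{DFZ2}. Associating a projection with each column of the matrix is the idea of \cite{PS1,PS2}, following \cite{BKL}. What we add is that the rank computation for these projections \cite[Claim 8]{PS2} holds for arbitrary subspaces, up to an explicit kernel term (Claim \ref{cl:rank}). This is what allows the direct comparison.

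\section{Entropy of Subspaces}

Throughout, $V$ is a finite dimensional vector space over a field $\F$, and $X\leq Y$ means that $X$ is a subspace of $Y$. For subspaces of $V$, a comma stands for a sum, and
\[
\HH(X)=\dim X,\qquad \HH(X\mid Y)=\HH(X,Y)-\HH(Y),\qquad
\II(X;Y)=\HH(X)-\HH(X\mid Y)=\dim(X\cap Y).
\]
The number $\HH(X\mid Y)$ is the dimension of the image of $X$ in $V/Y$. It is therefore nonnegative, increasing and subadditive in $X$, and decreasing in $Y$. We use these facts and the chain rule $\HH(X,Y\mid Z)=\HH(Y\mid Z)+\HH(X\mid Y,Z)$ freely.

Let $[n]=\{1,\ldots,n\}$. For $S\subseteq[n]$, put $S^{c}=[n]\setminus S$ and let $e_{S}\in\F^{n}$ be the indicator vector of $S$. We abbreviate $e_{\{i\}}$ to $e_i$ and $[n]\setminus\{i\}$ to $[n]-i$. Given $A_{1},\ldots,A_{n}\leq V$, we write $A_{S}=\sum_{i\in S}A_{i}$ and $A=A_{[n]}$. Empty sums are zero.

\begin{defn}
Let $P$ be a set of primes. A linear inequality among the dimensions of sums of subspaces is a \emph{characteristic-dependent linear rank inequality} for $P$ if every choice of the subspaces satisfies it whenever $\F$ is finite and $\operatorname{char}\F\in P$.
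\end{defn}

\subsection{Stating the inequalities: What a binary matrix gives}\label{sec:statement}

Let $M$ be an $n\times m$ binary matrix with columns $e_{S_{1}},\ldots,e_{S_{m}}$. We sort the columns by setting
\[
\cS=\{S_{k}:1<|S_{k}|<n\},\qquad J=\{j:e_{j}\text{ is a column of }M\},\qquad b=|\cS|,\qquad u=|J|.
\]
Let $\varepsilon=1$ if $e_{[n]}$ is a column, and $\varepsilon=0$ otherwise. Given subspaces $A_{1},\ldots,A_{n}$, $B_{S}$ $(S\in\cS)$ and $C$ of $V$, put
\[
W=\sum_{S\in\cS}B_{S}+\sum_{j\in J}A_{j}+\varepsilon C,\qquad
\delta=\HH(C\mid A)+\sum_{i=1}^{n}\II(A_{[n]-i};C).
\]
For an interval $R\subseteq[n]$, let $A_{<R}$ be the sum of the $A_{i}$ with $i<\min R$. For $T\subseteq[n]$, put
\[
\nabla(T)=\sum_{R}\II(A_{<R};A_{R}),
\]
where $R$ runs over the maximal intervals of consecutive integers contained in $T$.

\begin{thm}[Pe\~na and Sarria {\cite[Theorem 3]{PS2}}]\label{thm:main}
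Let $m\leq n$ and $t\geq2$. Suppose that $M$ has rank $m-1$ over the finite fields whose characteristic divides $t$, and rank $m$ over the other finite fields. Let $\F$ be finite, and let $A_{i}$, $B_{S}$ and $C$ be arbitrary subspaces of $V$.

(i) If $\operatorname{char}\F$ divides $t$, then
\begin{align*}
\HH(W)+(ub+u)\HH(C)\leq{}&(m-1)\II(A;C)+\sum_{S\in\cS}\bigl[\HH(B_{S}\mid A_{S})+\HH(B_{S}\mid A_{S^{c}},C)\bigr]\\
&+(b+1)\sum_{j\in J}\HH(A_{j})+(ub+\varepsilon+u+b)\,\delta\\
&+\sum_{S\in\cS}\bigl[\nabla(S\setminus J)+\nabla(S^{c}\setminus J)\bigr].
\end{align*}

(ii) If $\operatorname{char}\F$ does not divide $t$, then
\[
\HH(C)\leq\frac{1}{m}\HH(W)+\delta+\sum_{S\in\cS}\bigl[\HH(C\mid A_{S^{c}},B_{S})+\HH(B_{S}\mid A_{S})+\nabla(S)+\nabla(S^{c})\bigr].
\]
\end{thm}

In the notation of \cite{PS2}, the numbers $b,u,\varepsilon,\delta$ are $|\mathcal{B}'|,|\mathcal{B}''|,|\mathcal{B}'''|,\nabla(C)$.\footnote{We have corrected two misprints in the statement in \cite{PS2}. The letter $E$ in part (i) stands for $B$, and the indices in the last term of $\nabla$ follow the verbal definition by maximal intervals, as in \cite[Example 6]{PS2}.}

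Each inequality fails in every characteristic that it excludes, as the configuration given in \cite{PS2} shows. In $V=\F^{n}$, take $A_{i}=\langle e_{i}\rangle$, $B_{S}=\langle e_{S}\rangle$ and $C=\langle e_{[n]}\rangle$. Then $W$ is the column space of $M$ and $\HH(A_j)=\HH(C)=\II(A;C)=1$, while $\delta$, $\nabla$ and the conditional entropies in the theorem vanish. So (i) reads $\operatorname{rank}M\leq m-1$, and (ii) reads $m\leq\operatorname{rank}M$.

Our proof passes through a sharper statement, which needs no hypothesis on the rank. Put
\[
\eta_{S}=\HH(B_{S}\mid A_{S})+\II(A_{S};A_{S^{c}}),\qquad d_{j}=\HH(A_{j})-\HH(C)+\delta.
\]

\begin{prop}\label{prop}
Let $\F$ be any field and let $M$ be any binary matrix, of rank $r$ over $\F$. Then
\begin{align}
\HH(W)&\leq r\,\II(A;C)+\sum_{S\in\cS}\bigl[\HH(B_{S}\mid A_{S^{c}},C)+\eta_{S}\bigr]+\sum_{j\in J}d_{j}+(b+\varepsilon)\HH(C\mid A),\label{eq:upper}\\
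r\,\II(A;C)&\leq\HH(W)+\sum_{S\in\cS}\bigl[\HH(C\mid A_{S^{c}},B_{S})+\eta_{S}\bigr]+\sum_{i=1}^{n}\II(A_{[n]-i};C).\label{eq:lower}
\end{align}
\end{prop}

\begin{example}
Let $t\geq 2$ and $n=t+1$, and let $M$ have the columns $e_{[n]-i}$, as in \cite{PS1}. Its kernel consists of the vectors $\lambda e_{[n]}$ with $t\lambda=0$, so Theorem \ref{thm:main} applies. Write $B_{i}$ for $B_{[n]-i}$. If $\operatorname{char}\F$ does not divide $t$, then \eqref{eq:lower} becomes
\[
n\,\II(A;C)\leq\HH(B_{1},\ldots,B_{n})+\sum_{i=1}^{n}\bigl[\HH(C\mid A_{i},B_{i})+\HH(B_{i}\mid A_{[n]-i})+\II(A_{[n]-i};A_{i})+\II(A_{[n]-i};C)\bigr].
\]
\end{example}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

There are three steps. Step A builds $U$, Step B compares its summands with those of $W$, and Step C adds up the estimates. Let $r$ be the rank of $M$ over $\F$.

\medskip
\textbf{A. Finding a space that records the rank:} Let $D=C\cap A$, so that $\HH(D)=\II(A;C)$ and $\HH(C\mid D)=\HH(C\mid A)$. Write each vector of a basis of $D$ as a sum of vectors of $A_{1},\ldots,A_{n}$, in any way, and extend linearly. This gives linear maps $f_{i}:D\to A_{i}$ with
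\[
f_{1}(c)+\cdots+f_{n}(c)=c\qquad(c\in D).
\]
For $S\subseteq[n]$, put $f_{S}=\sum_{i\in S}f_{i}$ and $U_{S}=f_{S}(D)$. In particular $U_{[n]}=D$. Since $f_{S}(c)\in A_{S}$ and $c-f_{S}(c)\in A_{S^{c}}$, we have
\begin{equation}\label{eq:U}
U_{S}\leq A_{S},\qquad U_{S}+A_{S^{c}}=D+A_{S^{c}}.
\end{equation}
Define $U=U_{S_{1}}+\cdots+U_{S_{m}}$.

\begin{claim}\label{cl:rank}
$\displaystyle r\,\II(A;C)-\sum_{i=1}^{n}\II(A_{[n]-i};C)\leq\HH(U)\leq r\,\II(A;C)$.
\end{claim}

\begin{proof}
The matrix $M$ defines a linear map $D^{m}\to D^{n}$. A basis of $D$ splits this map into $\HH(D)$ copies of $M:\F^{m}\to\F^{n}$, so its image $L$ has dimension $r\,\II(A;C)$. Consider
\[
\Phi:D^{n}\to V,\qquad\Phi(c_{1},\ldots,c_{n})=f_{1}(c_{1})+\cdots+f_{n}(c_{n}).
\]
For $x\in D^{m}$ we have $\Phi(Mx)=\sum_{k}f_{S_{k}}(x_{k})$, hence $\Phi(L)=U$. For each $i$,
\[
\Phi(c_{1},\ldots,c_{n})\equiv f_{i}(c_{i})\equiv c_{i}\pmod{A_{[n]-i}},
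\]
hence $\ker\Phi\leq\prod_{i}(C\cap A_{[n]-i})$. Rank--nullity for $\Phi|_{L}$ gives both bounds.
\end{proof}

\textbf{B. Comparing one column at a time:} We treat the columns indexed by $\cS$ first, and then the unit columns.

\begin{claim}\label{cl:columns}
For $S\in\cS$,
\begin{align*}
\HH(B_{S}\mid U_{S})&\leq\HH(B_{S}\mid A_{S^{c}},C)+\HH(C\mid A)+\eta_{S},\\
\HH(U_{S}\mid B_{S})&\leq\HH(C\mid A_{S^{c}},B_{S})+\eta_{S}.
\end{align*}
\end{claim}

\begin{proof}
Write $Q=A_{S^{c}}$. Any subspaces $X,Y\leq A_{S}+B_{S}$ satisfy
\[
\HH(X\mid Y)-\HH(X\mid Q,Y)=\II(X,Y;Q)-\II(Y;Q)\leq\II(A_{S},B_{S};Q)\leq\eta_{S}.
\]
The last step holds because adding $B_{S}$ to $A_{S}$ raises the dimension of the intersection with $Q$ by at most $\HH(B_{S}\mid A_{S})$. Take $(X,Y)=(B_{S},U_{S})$ and then $(X,Y)=(U_{S},B_{S})$. It remains to note that, by \eqref{eq:U},
\begin{align*}
\HH(B_{S}\mid Q,U_{S})&=\HH(B_{S}\mid Q,D)\leq\HH(B_{S}\mid Q,C)+\HH(C\mid D),\\
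\HH(U_{S}\mid Q,B_{S})&=\HH(D\mid Q,B_{S})\leq\HH(C\mid Q,B_{S}).\qedhere
\end{align*}
\end{proof}

\begin{claim}\label{cl:unit}
For $j\in[n]$, both $\HH(A_{j}\mid U_{\{j\}})$ and $\II(A_{[j-1]};A_{j})$ are at most $d_{j}$.
\end{claim}

\begin{proof}
Since $U_{\{j\}}\leq A_{j}$, these numbers are $\HH(A_{j})-\HH(U_{\{j\}})$ and $\HH(A_{j})-\HH(A_{j}\mid A_{[j-1]})$, and each subtracted term is at least $\HH(U_{\{j\}}\mid A_{[n]-j})$. By \eqref{eq:U},
\[
\HH(U_{\{j\}}\mid A_{[n]-j})=\HH(D\mid A_{[n]-j})=\II(A;C)-\II(A_{[n]-j};C)\geq\HH(C)-\delta.\qedhere
\]
\end{proof}

\textbf{C. Adding the estimates:} Compare each summand of $W$ with the corresponding summand of $U$, and conversely. Subadditivity gives
\begin{align*}
\HH(W)\leq\HH(U,W)&\leq\HH(U)+\sum_{S\in\cS}\HH(B_{S}\mid U_{S})+\sum_{j\in J}\HH(A_{j}\mid U_{\{j\}})+\varepsilon\,\HH(C\mid D),\\
\HH(U)\leq\HH(U,W)&\leq\HH(W)+\sum_{S\in\cS}\HH(U_{S}\mid B_{S}).
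\end{align*}
In the second line the other columns contribute nothing, because $U_{\{j\}}\leq A_{j}$, $U_{[n]}\leq C$ and $U_{\emptyset}=0$. By Claims \ref{cl:rank}--\ref{cl:unit}, the first line yields \eqref{eq:upper} and the second yields \eqref{eq:lower}. This proves Proposition \ref{prop}.

To reach the form of Theorem \ref{thm:main}, we only have to bring in $\nabla$. For all $S,K\subseteq[n]$,
\begin{equation}\label{eq:nabla}
\II(A_{S};A_{S^{c}})\leq\nabla(S\setminus K)+\nabla(S^{c}\setminus K)+\sum_{j\in K}\II(A_{[j-1]};A_{j}).
\end{equation}
Indeed, the maximal intervals of $S\setminus K$, those of $S^{c}\setminus K$ and the singletons of $K$ partition $[n]$ into intervals $R$. The right side is $\sum_{R}\II(A_{<R};A_{R})$, which telescopes to $\sum_{R}\HH(A_{R})-\HH(A)$. Each $R$ lies in $S$ or in $S^{c}$, so this is at least $\HH(A_{S})+\HH(A_{S^{c}})-\HH(A)$, which is the left side.

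\smallskip
\emph{Part (i).} Here $r=m-1$. By \eqref{eq:nabla} with $K=J$ and by Claim \ref{cl:unit},
\[
\eta_{S}\leq\HH(B_{S}\mid A_{S})+\nabla(S\setminus J)+\nabla(S^{c}\setminus J)+\sum_{j\in J}d_{j}.
\]
Substitute this and $\HH(C\mid A)\leq\delta$ in \eqref{eq:upper}. The terms in $d_{j}$ and $\delta$ add up to
\[
(b+1)\sum_{j\in J}d_{j}+(b+\varepsilon)\delta=(b+1)\sum_{j\in J}\HH(A_{j})-(ub+u)\HH(C)+(ub+\varepsilon+u+b)\delta,
\]
and we obtain exactly (i).

\smallskip
\emph{Part (ii).} Here $r=m$. Divide \eqref{eq:lower} by $m$, add $\HH(C\mid A)$ to both sides, and use \eqref{eq:nabla} with $K=\emptyset$:
\begin{align*}
\HH(C)\leq{}&\frac{1}{m}\HH(W)+\HH(C\mid A)+\frac{1}{m}\sum_{i=1}^{n}\II(A_{[n]-i};C)\\
&+\frac{1}{m}\sum_{S\in\cS}\bigl[\HH(C\mid A_{S^{c}},B_{S})+\HH(B_{S}\mid A_{S})+\nabla(S)+\nabla(S^{c})\bigr].
\end{align*}
This is the announced strengthening. Both sums are nonnegative, so replacing their factors $1/m$ by $1$ gives (ii). \qed

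\begin{rem}
The treatment of unit columns in \cite[Claim 10]{PS2} quotes \cite[Remark 4]{PS1}, according to which a subspace of $A_{1}\oplus\cdots\oplus A_{n}$ that meets every $A_{[n]-i}$ trivially has dimension at most one. The diagonal of $E^{n}$, for a space $E$ with $\dim E\geq2$, shows that this bound can fail. The theorem is unaffected, since the proof above puts no restriction on $\dim D$.
\end{rem}

\end{document}
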